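# A SHORT PROOF OF FINITENESS FOR AONUMA'S TWO-LEVEL ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract** A short proof is given that Aonuma's two-level algorithm [1] solves a 2-stage linear program in finitely many steps. The assumptions are those of [1]: the program is bounded, the subproblems have full row rank, a feasible initial allocation is given, the coupling problems are non-degenerate, and the direction-finding problems are solved by perturbation. Each coupling problem is regarded as the original program with some variables held at zero, so that progress can be shown by exhibiting one better feasible point. No transformed tableau is needed in the argument. Under the corresponding assumptions it also applies to any number of stages.

## 1. Introduction.

Planning over several periods leads to dynamic linear programs of the form

$$
\begin{aligned}
\text{Maximize}\quad &\sum_{i=1}^N c^ix^i\\
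\text{s.t.}\quad &A^ix^i+y^i-y^{i-1}=b^i,\quad x^i,y^i\ge0\quad(i=1,\dots,N),\quad y^0=y^N=0,
\end{aligned}
\tag{1.1}
$$

where $y^i$ carries resources from one period to the next. Once these linking variables are fixed, the periods can be optimized separately.

The methods of Dantzig and Wolfe [5] and Glassey [6] coordinate the periods by generating columns. Beale [2] instead parametrizes the linking variables. Aonuma [1] developed that idea for $N=2$ into an algorithm in which a coupling problem adjusts the linking variables and direction-finding problems exchange several basic variables at once. His main result [1, Theorem 7] is that the algorithm is finite under non-degeneracy.

The proof in [1] rests on five earlier theorems and their supporting lemmas. It follows a parameter transformation matrix through the basis exchange and computes the new tableau by block inversion. It then shows, separately for bounded and unbounded direction-finding problems, that the old dual basis has become infeasible.

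We avoid this computation. The optimal value of a coupling problem depends only on which variables are allowed to be nonzero. It is therefore enough to know that the exchange discards only variables equal to zero and admits at least one profitable variable. The proof consists of one identity (Lemma 1), one observation about the exchange (Lemma 2), and a comparison of values.

The underlying viewpoint is not new. Beale presented his procedure as an arrangement of the simplex method, and Winkler [7] showed that partitioning methods for block-angular programs are simplex variants under a general factorization of the basis. Our identity is the reduced-cost formula behind Beale's optimality criterion. Lemma 2 condenses the ideas of Theorem 3 and Lemmas 6 and 7 of [1], and the final counting of bases is the classical one, also used there. Our contribution is the direct argument for Aonuma's algorithm, which needs neither a basis factorization nor any result of [1]. We assume only linear programming duality and the fact that the simplex method, with a rule against cycling, ends with an optimal basis or an improving ray [4].

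Section 2 states the algorithm and proves the theorem. Section 3 gives a small example, and Section 4 treats several stages.

## 2. The Two-level Algorithm and Its Finiteness.

We consider the problem

$$
[P]:\qquad
\begin{aligned}
\text{Maximize}\quad &z=c^1x^1+c^2x^2\\
\text{s.t.}\quad &A^1x^1=b^1-y,\qquad A^2x^2=b^2+y,\qquad x^1,x^2,y\ge0,
\end{aligned}
$$

where $A^i$ is an $m\times n_i$ matrix of rank $m$ and $z$ is bounded above on the feasible set. Fixing $y$ gives two subproblems $P_1(y)$ and $P_2(y)$. We call $y\ge0$ *feasible* if both have feasible solutions. Both then have optimal bases, and $Z(y)$ denotes the sum of their optimal values. A prime denotes transposition.

Let $B=(B_1,B_2)$ be any pair of bases of $A^1$ and $A^2$. We use the same symbol for a basis matrix and for its set of variables. Put

$$
\pi^{i\prime}=c_B^iB_i^{-1},\qquad \hat A^i=B_i^{-1}A_N^i,\qquad \hat c^i=\pi^{i\prime}A_N^i-c_N^i,
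$$

where the subscripts $B$ and $N$ mark the basic and non-basic parts. Write $x_N$ for the column formed by $x_N^1,x_N^2$, and let $\hat c=(\hat c^1,\hat c^2)$ and

$$
w=\begin{pmatrix}y\\x_B^1\\x_B^2\end{pmatrix},\qquad
S(y)=\begin{pmatrix}y\\B_1^{-1}(b^1-y)\\B_2^{-1}(b^2+y)\end{pmatrix},\qquad
\hat A=\begin{pmatrix}0&0\\\hat A^1&0\\0&\hat A^2\end{pmatrix}.
$$

With $\varphi(y)=\pi^{1\prime}(b^1-y)+\pi^{2\prime}(b^2+y)$, the equations and objective of $[P]$ become

$$
w+\hat Ax_N=S(y),\qquad z=\varphi(y)-\hat cx_N. \tag{2.1}
$$

**Coupling Problem.**

$$
C(B):\qquad \text{Maximize }\ \varphi(y)\quad\text{s.t.}\quad S(y)\ge0.
$$

By (2.1), *$C(B)$ is $[P]$ with every $x$-variable outside $B$ held at zero.* In particular it is bounded. When it is feasible, we denote its optimal value by $v(B)$.

Write $S(y)=S(0)-Gy$, where $G$ has rank $m$. An optimal basis of the dual of $C(B)$ is a set $\Gamma$ of $m$ rows with $G_\Gamma$ non-singular. It gives multipliers $\rho\ge0$ with $G_\Gamma'\rho=\pi^2-\pi^1$, and an optimal solution $y^*$ of $C(B)$ with $S_\Gamma(y^*)=0$. Hence

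$$
\varphi(y)=v(B)-\rho'S_\Gamma(y)\qquad\text{for all }y. \tag{2.2}
$$

The solution is *non-degenerate* if exactly $m$ components of $S(y^*)$ vanish, that is, if all those outside $\Gamma$ are positive. This is the assumption made in [1, Lemma 2(3)].

Let $\Gamma_0,\Gamma_1,\Gamma_2$ be the parts of $\Gamma$ belonging to $y,x_B^1,x_B^2$. Let $\rho^i$ and $\hat A_\Gamma^i$ be the parts of $\rho$ and $\hat A^i$ in the rows $\Gamma_i$, and define

$$
p=-(\hat c+\rho'\hat A_\Gamma)=(p^1,p^2),\qquad p^i=-(\hat c^i+\rho^{i\prime}\hat A^i_\Gamma).
$$

**Lemma 1.** *For any prescribed values of $w_\Gamma$ and $x_N$, the equations of $[P]$ have a unique solution. It depends affinely on these values and satisfies*

$$
z=v(B)-\rho'w_\Gamma+px_N. \tag{2.3}
$$

Proof: The rows $\Gamma$ of (2.1) read $S_\Gamma(y)=w_\Gamma+\hat A_\Gamma x_N$. They determine $y$, since $G_\Gamma$ is non-singular, and the other rows then determine the rest of $w$. Substituting this expression for $S_\Gamma(y)$ into (2.2), and the result into $z=\varphi(y)-\hat cx_N$, gives (2.3). ∎

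The bases are changed by means of the following problems.

**Direction-finding Problem** $(i=1,2)$.

$$
[F_i]:\qquad \text{Maximize }\ p^ix_N^i\quad\text{s.t.}\quad \hat A_\Gamma^ix_N^i+s=e,\qquad x_N^i,s\ge0.
$$

The nominal right-hand side is zero. As in [1, Theorem 3], it is perturbed by the method of Charnes [3], say to $e=(\varepsilon,\varepsilon^2,\dots)'$ with $\varepsilon>0$ small. We use only that every component of $e$ is positive. Each slack stands for the variable of $B_i$ in the corresponding row of $\Gamma_i$.

The simplex method applied to $[F_i]$ yields a basis $\beta^i$ as follows.

(a) If $[F_i]$ is bounded, $\beta^i$ is the optimal basis found.

(b) Otherwise a non-basic variable $x_\infty$ generates an improving ray, and $\beta^i$ is obtained by exchanging $x_\infty$ for a basic slack. If $x_\infty$ is itself a slack, the exchange may be omitted.¹⁾

Let $\tilde B_i$ be $B_i$ with the variables of $\Gamma_i$ replaced by those of $\beta^i$. It is a basis of $A^i$, because $B_i^{-1}\tilde B_i$ is, up to ordering, block triangular with diagonal blocks $I$ and $\beta^i$. If $\Gamma_i$ is empty, then $\tilde B_i=B_i$.

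> ¹⁾ In [1] the column of $x_\infty$ is taken from $\hat A^i_\Gamma$, so the case of a slack is not discussed. Our proof holds whether or not an exchange is made in that case.

**Lemma 2.** *Suppose $\hat c^i\ge0$. Then the exchange required in (b) is possible. If $p^i$ has a positive component, then $\tilde B_i$ contains a variable $x_j$ of $x_N^i$ with $p_j>0$.*

Proof: We drop the index $i$. If $p\le0$, we are in case (a) and there is nothing to prove. Otherwise it suffices to find a value $\xi\ge0$ of $x_N$ with $p\xi>0$ whose nonzero components all belong to variables of $\beta$, since some term $p_j\xi_j$ is then positive.

In case (a), take $\xi$ from the optimal basic solution. Since $e>0$, a variable with a positive objective coefficient can be given a small positive value on its own. Thus the optimal value $p\xi$ is positive.

In case (b), let $(\xi,\sigma)\ge0$ be the direction of the ray, so that $\hat A_\Gamma\xi+\sigma=0$ and $p\xi>0$. Only $x_\infty$ and basic variables move along it. If $x_\infty$ is a slack, we are done. If not, the relation $\rho'\sigma=p\xi+\hat c\xi>0$ shows that some slack moves. That slack is basic and has a nonzero entry in the column of $x_\infty$, so the exchange is possible. Whichever slack leaves, every variable on which $\xi$ is nonzero is in $\beta$ afterwards. ∎

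We can now state Aonuma's procedure. All linear programs in it are solved by a finite version of the simplex method.

**Algorithm.**

Step 0. Take a feasible $y^{(0)}$ and set $k=0$.

Step 1. Find optimal bases $B=(B_1,B_2)$ of $P_1(y^{(k)})$ and $P_2(y^{(k)})$. Thus $S(y^{(k)})\ge0$ and $\hat c\ge0$.

Step 2. Solve $C(B)$, obtaining $y^*$, $\Gamma$ and $\rho$.

Step 3. If $p\le0$, stop with the solution $w=S(y^*)$, $x_N=0$.

Step 4. Solve $[F_1]$ and $[F_2]$, and form $\tilde B=(\tilde B_1,\tilde B_2)$.

Step 5. Let $y^{(k+1)}$ be an optimal solution of $C(\tilde B)$. Increase $k$ by one and return to Step 1.

**Notes:** In [1] these steps are written in changing coordinates. The following dictionary shows that they are the same steps.

1) The first coupling problem of [1] is $C(B)$ under the substitution $y=y^{(k)}+T_k\lambda$, with $T_k$ non-singular and $T_0=I$. Its dual basis matrix is $D_k=(G_\Gamma T_k)'$, so the multiplier $D_k^{-1}T_k'(\pi^2-\pi^1)$ used there is our $\rho$. The parameter is then redefined by $y=y^*+T_k^*\lambda$, where $T_k^*=T_k(D_k^{-1})'=G_\Gamma^{-1}$. This says that $\lambda=-S_\Gamma(y)$.

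2) The second coupling problem of [1] is formed by pivoting the variables of $\beta^i$ into the subproblem bases, holding the non-basic $x$-variables at zero, and substituting $\lambda=H\tilde\lambda$ with $H=\operatorname{diag}(I,\beta^1,\beta^2)$. It is therefore $C(\tilde B)$ in other coordinates. Explicitly, let $u$ list the variables of $\Gamma_0,\beta^1,\beta^2$. The rows $\Gamma$ of (2.1) become $Hu=-\lambda$, so $\tilde\lambda=-u$. This equation, the other rows of (2.1), and (2.3) make up the tableau (2.10) of [1].

3) The next matrix $T_{k+1}$ is $T_k^*H$ times the inverse transpose of a dual basis matrix, so it is again non-singular.

**Theorem.** *Let $[P]$ be bounded, let $A^1$ and $A^2$ have rank $m$, and let $y^{(0)}$ be feasible. Suppose that the solutions found in Step 2 are non-degenerate. Then the algorithm, with $[F_i]$ perturbed as above, stops at an optimal solution of $[P]$ after at most $\binom{n_1}{m}\binom{n_2}{m}$ cycles.*

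Proof: Consider a cycle that starts from a feasible $y^{(k)}$. Since $y^{(k)}$ is feasible in $C(B)$, Step 2 can be carried out, and

$$
v(B)\ge\varphi(y^{(k)})=Z(y^{(k)}). \tag{2.4}
$$

If $p\le0$, then (2.3) gives $z\le v(B)$ at every feasible point of $[P]$. The solution returned in Step 3 attains this value and is optimal.

Otherwise, by Lemma 2, $\tilde B$ contains a variable $x_j$ of $x_N$ with $p_j>0$. In Lemma 1 prescribe $x_j=t$, and set $w_\Gamma$ and the rest of $x_N$ to zero. At $t=0$ we get $w=S(y^*)$, whose components outside $\Gamma$ are positive by non-degeneracy. The point is therefore feasible in $[P]$ for some $t>0$. Its nonzero $x$-variables are among $x_j$ and the variables of $B$ outside $\Gamma$, all of which belong to $\tilde B$. So it is feasible in $C(\tilde B)$, and (2.3) gives

$$
v(\tilde B)\ge v(B)+p_jt>v(B).
$$

Step 5 thus produces a feasible point of $[P]$ with $y=y^{(k+1)}$ and value $v(\tilde B)$. If $B^+$ is the pair chosen in the next Step 1, then (2.4) for that cycle yields

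$$
v(B^+)\ge Z(y^{(k+1)})\ge v(\tilde B)>v(B).
$$

Hence no pair of bases occurs twice in Step 1, and there are at most $\binom{n_1}{m}\binom{n_2}{m}$ pairs. ∎

The feasible point constructed in the proof exists for every $j$ with $p_j>0$. A non-degenerate solution of Step 2 is therefore optimal in $[P]$ if and only if $p\le0$, which recovers Beale's criterion [1, Theorem 2].

## 3. A Numerical Example.

Take $m=1$ and the problem

$$
\text{Maximize }\ -x_2-2x_4\quad\text{s.t.}\quad x_1-x_2=1-y,\quad x_3-x_4=y-2,\quad x,y\ge0.
$$

From $y^{(0)}=0$, Step 1 gives $B=(\{x_1\},\{x_4\})$. The coupling problem maximizes $2y-4$ over $0\le y\le1$. So $y^*=1$, $\Gamma$ is the row of $x_1$, and (2.3) reads

$$
z=-2-2x_1+x_2-2x_3.
$$

Problem $[F_1]$ maximizes $x_2$ subject to $-x_2+s=\varepsilon$ and is unbounded. The exchange gives $\tilde B=(\{x_2\},\{x_4\})$. The point used in the proof is $x=(0,t,0,1-t)$, $y=1+t$, with value $-2+t$. Step 5 gives $y^{(1)}=2$ with value $-1$. In the next cycle (2.3) reads $z=-1-x_1-x_3-x_4$, and the algorithm stops.

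## 4. An Extension to Several Stages.

Aonuma remarks in [1] that more than two stages can be handled in the same way. Our proof covers this extension. Consider

$$
\text{Maximize }\ c^0y+\sum_{i=1}^Nc^ix^i\quad\text{s.t.}\quad A^ix^i=b^i-E^iy,\quad x^i\ge0\quad(i=1,\dots,N),\quad y\ge0,
$$

where $y$ has $q$ components and each $A^i$ has full row rank. This includes (1.1), with or without further constraints local to each period.

Let $S(y)$ consist of $y$ and the vectors $B_i^{-1}(b^i-E^iy)$. Put $\varphi(y)=c^0y+\sum_i\pi^{i\prime}(b^i-E^iy)$, and include $c^0y$ in $Z(y)$. The set $\Gamma$ now has $q$ rows, and $G_\Gamma'\rho$ is the gradient of $\varphi$. Relations (2.1)–(2.4), both lemmas and the proof of the Theorem carry over with one direction-finding problem for each stage. Thus, if the program is bounded, $y^{(0)}$ is feasible, and exactly $q$ components of $S(y^*)$ vanish in each Step 2, the algorithm reaches an optimal solution in finitely many cycles.
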